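\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Xmp}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spann}{span}
\renewcommand{\qedsymbol}{$\diamond$}

\title{\bf Equations for finite-dimensional models\\ via linear recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We will give a short, self-contained proof of Sch\"onhuth's theorem
that, for $n\ge 2d-1$, the ranks of three Hankel matrices decide whether
a distribution over strings of length $n$ belongs to the $d$-dimensional
model. The condition on rows is a linear recurrence, which continues the
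distribution to all strings. The condition on columns equates initial
values of solutions of this recurrence. The parameters of the model are
then just shift operators.
\end{abstract}

\section{Introduction}
\label{sec.intro}

The string probabilities of a hidden Markov process on $d$ states are
computed by products of $d\times d$ matrices. Dropping the sign
constraints on such matrices leads to the \emph{finite-dimensional
model}, which has its roots in early work on functions of Markov chains
\cite{Gilbert59,Heller65}. The core result of Sch\"onhuth's paper
\cite[Theorem 3.1]{Schoenhuth09} describes the distributions in this
model by rank conditions on finite Hankel matrices. A set-theoretic
description of this kind also underlies his later work on the
identification of binary hidden Markov processes \cite{Schoenhuth11}.

The substantial part of the theorem is that the rank conditions are
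sufficient. Its closest relatives are the partial realization theorems
of systems theory, see \cite{Tether70,Isidori73,Sontag79} and
\cite[Theorem 10]{Petreczky10}, and the flat extension theorems for
moment matrices \cite{Curto96,Laurent08}. Two strategies of proof are
common. One builds operators from a finite Hankel matrix and must then
show that their products reproduce the data
\cite{Schoenhuth09,Petreczky10,Laurent08}. The other enlarges the matrix
one degree at a time and must show that both its rank and its Hankel
structure can be preserved \cite{Curto96}.

The proof below needs neither verification. We will continue the data to
all strings at once, by a recurrence that rewrites the \emph{end} of a
string. A string has only one suffix of a given length, so there is no
consistency condition. Shifts act at the \emph{beginning} of a string,
so they take solutions to solutions. Hence a linear relation between
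shifts holds everywhere as soon as it holds for the initial values, and
this is what the rank conditions provide.

The ingredients are classical. For ordinary sequences, continuation by a
recurrence read off a Hankel matrix is a standard tool of partial
realization \cite{Gragg83}. Recurrences over strings go back to
Sch\"utzenberger \cite{Schuetzenberger61}, see
\cite[Chapter 2]{Berstel11}. Shifts on the column space of an infinite
Hankel matrix serve as parameters in \cite{Carlyle71,Fliess74,Jaeger00}.
Necessity of the rank conditions follows from the usual argument on
ascending chains of subspaces, which we will include. Our contribution
is the short proof of sufficiency that results from combining
recurrences and shifts in this order.

In sec.~\ref{sec.prelim} we will fix notation and record two elementary
facts. In sec.~\ref{sec.models} we will state and prove the theorem and
compare the proof with earlier ones. Sec.~\ref{sec.open} lists questions
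that the argument does not answer. No cited result is used in the
proofs.

\section{Preliminaries: String Functions}
\label{sec.prelim}

We keep to the notation of \cite{Schoenhuth09}. Throughout, $\Sigma$ is
a finite alphabet, $\Sigma^*$ is the set of finite strings over it,
$\Box$ is the empty string and $|v|$ is the length of $v$. We write
$\Sigma^n$ and $\Sigma^{\le n}$ for the strings of length exactly $n$
and at most $n$. A \emph{string function} is a map $f:\Sigma^*\to\C$.
Its \emph{shift} by $w\in\Sigma^*$ is the string function
\[
f^w(v):=f(wv).
\]
Shifting is linear in $f$, and $(f^w)^u=f^{wu}$.

\subsection{Hankel Matrices}

A vector $(p(v))_{v\in\Sigma^n}$ will always be regarded as a function
on $\Sigma^{\le n}$, by taking marginals
$p(u):=\sum_{v\in\Sigma^{n-|u|}}p(uv)$. Thus
\begin{equation}
\label{eq.marginal}
\sum_{a\in\Sigma}p(ua)=p(u)\qquad\text{for }|u|<n.
\end{equation}

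\begin{Def}
For $i+j\le n$, the \emph{Hankel matrix} $\cP_{p,i,j}$ has rows indexed
by $v\in\Sigma^{\le i}$, columns indexed by $w\in\Sigma^{\le j}$ and
entries $p(wv)$.
\end{Def}

Equalities of ranks will be read as follows.

\begin{Lem}
\label{l.rank}
Let $B$ be a submatrix of a finite matrix $A$. Then $\rk A=\rk B$ iff
the rows of $A$ that meet $B$ span its row space and the columns of $A$
that meet $B$ span its column space.
\end{Lem}

\begin{proof}
The rows that meet $B$ span a space of dimension at least $\rk B$, and
so do the columns. This gives ``$\Rightarrow$''. For ``$\Leftarrow$'',
deleting the other rows preserves the rank and all relations between
columns. Deleting the other columns then preserves the rank too.
\end{proof}

\subsection{Linear Recurrences}

\begin{Def}
A \emph{recurrence of order $l\ge 1$} is a system of equations
\begin{equation}
\label{eq.rec}
f(ws)=\sum_{|t|<l}c_{s,t}\,f(wt)\qquad(w\in\Sigma^*,\ s\in\Sigma^l)
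\end{equation}
whose coefficients $c_{s,t}\in\C$ do not depend on $w$. A string
function $f$ that satisfies them is a \emph{solution}. Its values on
strings of length less than $l$ are its \emph{initial values}.
\end{Def}

\begin{Xmp}
The string probabilities of a Markov chain with transition matrix $M$
solve the recurrence $f(wab)=M_{ab}f(wa)$ of order $2$.
\end{Xmp}

\begin{Lem}
\label{l.rec}
Fix a recurrence of order $l$.
\begin{enumerate}
\item[(i)] A solution is determined by its initial values. For $n\ge l$,
a function on $\Sigma^{\le n}$ that satisfies \eqref{eq.rec} whenever
$|ws|\le n$ extends to a solution.
\item[(ii)] Linear combinations and shifts of solutions are solutions.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) A string of length at least $l$ has the form $ws$ with $|s|=l$ in
exactly one way, and the strings $wt$ are shorter than it. So
\eqref{eq.rec} is a definition by recursion on length.
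(ii) The equations are linear, and the equation for $f^u$ at $w$ is the
equation for $f$ at $uw$.
\end{proof}

\section{Finite-Dimensional Models}
\label{sec.models}

For $d\ge 1$, let $\cS^d$ consist of all $((T_a)_{a\in\Sigma},x,y)$ with
$T_a\in\C^{d\times d}$, $x,y\in\C^d$ and
\begin{equation}
\label{eq.norm}
y^T\sum_{a\in\Sigma}T_a=y^T.
\end{equation}
Put $T_v:=T_{a_m}\cdots T_{a_1}$ for $v=a_1\ldots a_m$ and
$T_\Box:=\mathrm{Id}$, so that $T_{wv}=T_vT_w$. The
\emph{finite-dimensional model} is the map
\[
\mathbf{g}_{n,d}:\cS^d\longrightarrow\C^{\Sigma^n},\qquad
((T_a)_{a\in\Sigma},x,y)\longmapsto(y^TT_vx)_{v\in\Sigma^n}.
\]
Sch\"onhuth states the following theorem for unconstrained probability
distributions. Signs play no role, so we allow any complex vector.

\begin{Thm}[{\cite[Theorem 3.1]{Schoenhuth09}}]
\label{t.main}
Let $n\ge 2d-1$. A vector $(p(v))_{v\in\Sigma^n}$ lies in the image of
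$\mathbf{g}_{n,d}$ if and only if
\begin{enumerate}
\item[(a)] $\rk\cP_{p,d-1,d-1}\le d$, that is, all minors of size $d+1$
of this matrix vanish, and
\item[(b)] $\rk\cP_{p,\lceil n/2\rceil,\lfloor n/2\rfloor}
=\rk\cP_{p,\lfloor n/2\rfloor,\lceil n/2\rceil}=\rk\cP_{p,d-1,d-1}$.
\end{enumerate}
\end{Thm}

We abbreviate $k:=\lfloor n/2\rfloor$ and $l:=\lceil n/2\rceil$, so that
\[
k+l=n\qquad\text{and}\qquad d\le l\le k+1.
\]
Call a string \emph{short} if its length is less than $d$, and call a
row or column short if its index is. By lemma \ref{l.rank}, condition
(b) says that in both $\cP_{p,l,k}$ and $\cP_{p,k,l}$ the short rows
span all rows and the short columns span all columns.

\begin{proof}
``$\Rightarrow$'': Let $p$ be the image of $((T_a),x,y)\in\cS^d$. Taking
marginals and using \eqref{eq.norm} gives $p(u)=y^TT_ux$ for all
$|u|\le n$. Hence
\begin{equation}
\label{eq.factor}
p(wv)=(y^TT_v)(T_wx)\qquad\text{for }|wv|\le n,
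\end{equation}
which proves (a). The subspaces $X_j:=\spann\{T_wx: |w|<j\}$ of $\C^d$
form an ascending chain with $X_0=0$ and $X_{j+1}=\C x+\sum_aT_aX_j$.
The chain is therefore constant from its first repetition on, and it can
grow at most $d$ times. So every $T_wx$ lies in $X_d$, and by
\eqref{eq.factor} the short columns span all columns. The same argument
for the row vectors $y^TT_v$, on which the $T_a$ act from the right,
shows that the short rows span all rows. This proves (b).

\medskip
``$\Leftarrow$'': \emph{Rows.} In $\cP_{p,l,k}$, each row $s\in\Sigma^l$
is a linear combination of short rows. As $d\le l$, this provides
coefficients $c_{s,t}$ with
\[
p(ws)=\sum_{|t|<l}c_{s,t}\,p(wt)
\]
for all $|w|\le k$, that is, whenever $|ws|\le n$. By lemma \ref{l.rec},
$p$ extends to a solution of this recurrence, which we again call $p$,
and all linear combinations of its shifts are solutions.

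\smallskip
\emph{Columns.} Let
\[
C:=\spann\{p^w: w\text{ short}\}.
\]
Since $k\ge l-1$, column $u$ of $\cP_{p,k,l}$ contains all initial
values of the solution $p^u$. So every linear relation between these
columns holds between the functions $p^u$, $|u|\le l$, themselves. It
follows that $\dim C\le\rk\cP_{p,k,l}\le d$ and, as the short columns
span, that $p^u\in C$ for all $|u|\le l$. In particular,
$(p^w)^a=p^{wa}\in C$ for short $w$ and $a\in\Sigma$. Thus $C$ is closed
under shifts.

\smallskip
\emph{Parameters.} Define operators on $C$, a vector in $C$ and a linear
form on $C$ by
\[
T_af:=f^a,\qquad x:=p,\qquad y^Tf:=f(\Box).
\]
Then $y^TT_ux=p^u(\Box)=p(u)$ for every string $u$. Evaluated at a
generator $p^w$ of $C$, equation \eqref{eq.norm} reads
$\sum_ap(wa)=p(w)$. This holds by \eqref{eq.marginal}, because
$|w|<d\le n$. Writing $T_a,x,y$ in any basis of $C$, and padding with
zeros if $\dim C<d$, gives a point of $\cS^d$ with image
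$(p(v))_{v\in\Sigma^n}$.
\end{proof}

The proof works over any field. In particular, a real vector that
satisfies (a) and (b) has real parameters. Moreover, the order of the
recurrence need not be $\lceil n/2\rceil$.

\begin{Cor}
\label{c.order}
For any integer $l$ with $d\le l\le n-d+1$, theorem \ref{t.main} remains
true with (b) replaced by
\[
\rk\cP_{p,l,n-l}=\rk\cP_{p,l-1,d}=\rk\cP_{p,d-1,d-1}.
\]
\end{Cor}

\begin{proof}
The proof of ``$\Rightarrow$'' applies to every $\cP_{p,i,j}$ with
$i,j\ge d-1$ and $i+j\le n$. For ``$\Leftarrow$'', take the recurrence
from the rows of $\cP_{p,l,n-l}$. The columns of $\cP_{p,l-1,d}$ are the
initial values of the $p^u$ with $|u|\le d$. So $C$ again has dimension
at most $d$ and is closed under shifts, and the last step is unchanged.
\end{proof}

The hypothesis $n\ge 2d-1$ says precisely that such an $l$ exists.

\begin{Rem}
The proof in \cite{Schoenhuth09} selects a maximal invertible submatrix
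$V=[p(w_jv_i)]$, forms $W_a=[p(w_jav_i)]$, solves a linear system for
$y$ and sets $T_a=W_aV^{-1}$. Most of the work lies in showing that
these matrices return $p$. Two inductions with length restrictions
(Lemmas 3.2 and 3.3 there) handle the two halves of a string, and the
halves are then joined. A corresponding pair of inductions appears in
the commutative setting in \cite[Lemmas 2.2 and 2.3]{Laurent08}.

Above, the $T_a$ are shifts of functions defined on all of $\Sigma^*$,
so $y^TT_ux=p(u)$ holds by definition. The submatrix $V$, the two
inductive lemmas and the splitting of strings are all replaced by the
fact that a recurrence is determined by its initial values. Nor do we
need the two theorems on infinite Hankel matrices that
\cite{Schoenhuth09} quotes from elsewhere (Theorems 2.5 and 2.9 there).
\end{Rem}

\section{Open Questions}
\label{sec.open}

Theorem \ref{t.main} concerns the image of $\mathbf{g}_{n,d}$ as a set.
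We make no claim about its ideal of invariants, for which see
\cite[Theorem 6.10]{Schoenhuth11}.
\begin{enumerate}
\item Can recurrences be used to describe the Zariski closure of the
image, as in \cite[Conjecture 3.5]{Schoenhuth09}? Our argument gives no
control over the coefficients $c_{s,t}$ along a convergent sequence of
distributions.
\item Which conditions on the coefficients and initial values single out
the hidden Markov processes on $d$ states?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Berstel11}
J.~Berstel and C.~Reutenauer.
\emph{Noncommutative Rational Series with Applications}.
Cambridge University Press, 2011.

\bibitem{Carlyle71}
J.~W. Carlyle and A.~Paz.
Realizations by stochastic finite automata.
\emph{J. Comput. System Sci.}, 5:26--40, 1971.

\bibitem{Curto96}
R.~E. Curto and L.~A. Fialkow.
Solution of the truncated complex moment problem for flat data.
\emph{Mem. Amer. Math. Soc.}, 119, 1996.

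\bibitem{Fliess74}
M.~Fliess.
Matrices de Hankel.
\emph{J. Math. Pures Appl.}, 53:197--222, 1974.

\bibitem{Gilbert59}
E.~J. Gilbert.
On the identifiability problem for functions of finite Markov chains.
\emph{Ann. Math. Statist.}, 30:688--697, 1959.

\bibitem{Gragg83}
W.~B. Gragg and A.~Lindquist.
On the partial realization problem.
\emph{Linear Algebra Appl.}, 50:277--319, 1983.

\bibitem{Heller65}
A.~Heller.
On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.}, 36:1286--1291, 1965.

\bibitem{Isidori73}
A.~Isidori.
Direct construction of minimal bilinear realizations from nonlinear
input-output maps.
\emph{IEEE Trans. Automat. Control}, 18:626--631, 1973.

\bibitem{Jaeger00}
H.~Jaeger.
Observable operator models for discrete stochastic time series.
\emph{Neural Computation}, 12:1371--1398, 2000.

\bibitem{Laurent08}
M.~Laurent and B.~Mourrain.
A sparse flat extension theorem for moment matrices.
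arXiv:0812.2563, 2008.

\bibitem{Petreczky10}
M.~Petreczky and J.~H. van Schuppen.
Partial-realization theory and algorithms for linear switched systems:
a formal power series approach.
arXiv:1010.5160, 2010.

\bibitem{Schoenhuth09}
A.~Sch\"onhuth.
Equations for hidden Markov models.
arXiv:0901.3749, 2009.

\bibitem{Schoenhuth11}
A.~Sch\"onhuth.
Generic identification of binary-valued hidden Markov processes.
arXiv:1101.3712, 2011.

\bibitem{Schuetzenberger61}
M.~P. Sch\"utzenberger.
On the definition of a family of automata.
\emph{Information and Control}, 4:245--270, 1961.

\bibitem{Sontag79}
E.~D. Sontag.
Realization theory of discrete-time nonlinear systems: Part I, the
bounded case.
\emph{IEEE Trans. Circuits and Systems}, 26:342--356, 1979.

\bibitem{Tether70}
A.~J. Tether.
Construction of minimal linear state-variable models from finite
input-output data.
\emph{IEEE Trans. Automat. Control}, 15:427--436, 1970.

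\end{thebibliography}

\end{document}
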